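# On Secure Distributed Data Storage Under Anonymous Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure distributed storage when the nodes that help to repair a failure are not told whom they are helping. There are $n$ nodes, any $k$ of which must return the file. A replacement node downloads $\beta$ units from each of $d$ helpers, and an eavesdropper sees the downloads of $\ell<k$ nodes. We allow vanishing error and leakage over an arbitrarily long finite lifetime. With unlimited storage and $n\ge d+(\ell+1)/2$, we show that the secrecy capacity is $(kd-\binom k2-\ell d)^+\beta$ and is achieved by random network coding. With fewer nodes, random network coding can be beaten even by memoryless helpers. We construct a polynomial code that does so, and use it to determine, for unlimited storage and all $(n,k,d,\ell)$, when the capacity is positive. For $k=d$ we prove two further results. With unlimited storage, the gain over random network coding is at most $d^{3/2}e^{-(d+1-2\ell)^2/(2d)}\beta$ if $n\ge d+2$ or the helpers are memoryless. If $n\ge d(d+1)$, we find the capacity for every storage size.

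## I. Introduction

A distributed storage system is expected to outlive every one of its nodes. In the model of Dimakis et al. [2], a file is spread over $n$ nodes so that any $k$ of them can return it. A failed node is replaced by a new one, which downloads $\beta$ units from each of $d$ survivors, called its helpers. Pawar, El Rouayheb and Ramchandran [1], [3] added an eavesdropper who sees everything downloaded by $\ell<k$ nodes. When storage is unconstrained, which they call the *bandwidth-limited regime*, the largest file that can be hidden from her has size

$$\sum_{i=\ell+1}^{k}(d-i+1)\beta. \tag{1}$$

They proved the converse and gave codes for $d=n-1$. Shah, Rashmi and Kumar [4] gave codes for every $d$.

Our starting point is an example from [1], with $n=4$, $k=d=3$, $\ell=2$ and $\beta=1$. This system can maintain six symbols. Under random network coding, two successive replacements of one node download six independent combinations, so nothing can be hidden. The code of [1] instead assigns one symbol to each pair of nodes, and a helper returns the symbol that it shares with the failed node. Two nodes then see only five symbols, and one symbol stays secret.

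The two schemes ask different things of a helper. In the second it must know which node has failed. In the first it needs no information about the repair at all, which is one reason why random network coding suits peer-to-peer systems. We therefore ask: *does secrecy require a helper to know whom it is helping?* We call repair *anonymous* if the helper is not told, and we allow the code to be nonlinear and the helper to remember all its earlier messages.

In the bandwidth-limited regime the answer depends on $n$, which does not appear in (1). If $n\ge d+(\ell+1)/2$, no anonymous scheme improves on random network coding. Anonymity then costs exactly $\binom{\ell}{2}\beta$, or all of (1) if that is smaller. If $n=d+1$, helpers can identify the newcomer by counting their own messages, and nothing is lost. More surprisingly, helpers that keep no count and act independently at random can still achieve a positive secrecy rate in the example above. The rate is very small, but the construction covers every system in which both random network coding fails and our upper bound is positive.

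Much of the work that followed [1] concerns exact repair with limited storage; see, for example, [6]–[10]. In those papers a repair message may depend on the index of the failed node. For multicast networks with wiretapped unit-capacity edges, random network coding with an outer code is optimal [11], [12]. To our knowledge, the secrecy capacity under anonymous repair has not been studied, and the example of [1] is the closest earlier result.

Section II gives the model and Section III states the results. Section IV treats two special cases, which supply lower bounds. Section V proves the upper bounds, Section VI presents the new code, and Section VII concludes.

## II. Model

### A. Distributed Storage System

Throughout, $1\le \ell<k\le d\le n-1$. The system has $n$ *slots*, each holding one active node. A source has a uniformly distributed file $S$ and an independent key $K$, from which it computes the contents of the initial nodes $v_1,\dots,v_n$. It takes no further part.

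Nodes fail one at a time. The $i$-th failed node is replaced, in the same slot, by a node $v_{n+i}$ that receives a message of size $\beta$ from each of $d$ other active nodes. A *history* is a sequence of failed slots and helper sets, and a scheme must work for every history. We write $D_v$ for the download of node $v$ and $C_v$ for its stored content, which has size at most $\alpha$. For an initial node, $D_v=C_v$. A data collector reads $C_B=(C_v)_{v\in B}$ for a set $B$ of $k$ simultaneously active nodes.

### B. Anonymous Repair

Coding functions may be chosen at random by means of *seeds*, which are independent of each other and of $(S,K)$. The source draws one seed, each replacement node draws one at birth, and a node $v$ draws a seed $\omega_{v,s}$ for its $s$-th outgoing message. The $\omega_{v,s}$ are identically distributed.

At birth, $v$ is given a *record* $\tau_v$ consisting of its slot, the history so far and all seeds drawn so far. As in [1], it has no private randomness: $C_v$ is a function of $(D_v,\tau_v)$. Records and seeds play the role of packet headers and are not counted in $\alpha$ or $\beta$.

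A scheme is **anonymous** if the $s$-th message sent by each node $v$ has the form

$$Y_{v,s}=\varphi_s(C_v,\tau_v,\omega_{v,1},\dots,\omega_{v,s}). \tag{2}$$

Thus, after its birth, a node learns only that another message is wanted. The scheme is **memoryless** if $Y_{v,s}=\varphi(C_v,\tau_v,\omega_{v,s})$. Random network coding is memoryless.

We identify a replacement node with the history that created it. All histories are then defined on one probability space, and we write $\Omega$ for the collection of all seeds.

### C. Eavesdropper Model

The eavesdropper, Eve, is the one of [1]. She observes $D_E=(D_v)_{v\in E}$ for a set $E$ of at most $\ell$ nodes, which need not be active at the same time. Both she and the data collectors know the scheme, the history and $\Omega$.

## III. Problem Statement and Results

### A. Secrecy Capacity

Random network coding can fail, so we allow a small error probability over a finite lifetime. The rate may not depend on that lifetime.

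A rate $R$ is *achievable* if, for every $T$ and every $\varepsilon>0$, there are a real number $m\ge1$ and a scheme with the following properties. The file takes at least $2^{Rm}$ values, each stored content at most $2^{\alpha m}$ values, and each message at most $2^{\beta m}$ values. For every history of at most $T$ failures, each data collector recovers $S$ with probability at least $1-\varepsilon$, and $I(S;D_E\mid\Omega)\le\varepsilon m$ bits whenever $|E|\le \ell$.

Let $C_{\rm an}(\alpha,\beta)$ and $C_{\rm ml}(\alpha,\beta)$ be the suprema of the rates achievable by anonymous and by memoryless schemes. In the bandwidth-limited regime, $\alpha=\infty$, we write $C_{\rm an}(\beta)$ and $C_{\rm ml}(\beta)$.

### B. Results

Write $x^+=\max\{x,0\}$ and set

$$M=\sum_{i=1}^{k}(d-i+1),\qquad L=\sum_{i=1}^{\ell}(n-i),\qquad \Delta=M-\ell d.$$

In this notation, (1) equals $(\Delta+\binom\ell2)\beta$.

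**Theorem 1 [Bandwidth-Limited Regime].** For all parameters,

$$\Delta^+\beta\le C_{\rm ml}(\beta)\le C_{\rm an}(\beta)\le\big(M-\min\{\ell d,L\}\big)^+\beta. \tag{3}$$

In particular, if $n\ge d+(\ell+1)/2$, then $L\ge\ell d$ and

$$C_{\rm ml}(\beta)=C_{\rm an}(\beta)=\Big(kd-\tbinom k2-\ell d\Big)^+\beta .$$

If $n=d+1$, then $C_{\rm an}(\beta)$ equals the upper bound in (3), which is then (1).

For $\ell\le3$, this determines $C_{\rm an}(\beta)$ for all $n,k,d$. The next result shows that the upper bound always decides correctly whether secrecy is possible.

**Theorem 2 [Positive Capacity].** Each of $C_{\rm ml}(\beta)$ and $C_{\rm an}(\beta)$ is positive if and only if $M>\min\{\ell d,L\}$. If $M>L$, then

$$C_{\rm ml}(\beta)\ge\binom{2d^{z}}{\ell}^{-n}\beta,\qquad z=\Big\lfloor\frac{\ell(n-k+1)}{d-k+2}\Big\rfloor. \tag{4}$$

Call a scheme *key-recovering* if $K$ is uniform and each data collector recovers $(S,K)$ with probability at least $1-\varepsilon$. The codes of [1] and [4], and all codes in this paper, are of this kind. The last two theorems need the following hypothesis.

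**(H)** Either $k=d$, or the capacities are taken over key-recovering schemes only.

**Theorem 3 [Few Spare Nodes].** Assume (H). If $n\ge d+2$, then

$$C_{\rm an}(\beta)\le\Big(\Delta^++k\sqrt d\;e^{-2\Delta^2/(k^2d)}\Big)\beta. \tag{5}$$

The same bound holds for $C_{\rm ml}(\beta)$ when $n=d+1$. If $k=d=n-1$ and $\ell=k-1$, then also $C_{\rm ml}(\beta)\le\beta/(k-1)!$.

For instance, let $k=d$ and $\ell=xd$, with $x$ fixed and $d$ large. For $n=d+1$, the capacity $C_{\rm an}(\beta)$ is about $(1-x)^2d^2\beta/2$. One more node lowers it to $(1-2x)^+d^2\beta/2+O(d^{3/2})\beta$. For $n=d+2$ and $1/2<x<1$, it is positive by Theorem 2 and exponentially small in $d$ by Theorem 3.

**Theorem 4 [Limited Storage].** Assume (H) and $n\ge k(d+1)$. For all $\alpha$ and $\beta$,

$$C_{\rm ml}(\alpha,\beta)=C_{\rm an}(\alpha,\beta)=\max_{0\le b\le\beta}\Big[\sum_{i=1}^k\min\{\alpha,(d-i+1)b\}-\ell d\,b\Big]. \tag{6}$$

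## IV. Special Cases

### A. Systems Using Random Network Coding

We use the following standard form of coset coding [11], [13]. An inner code is *linear* if every stored or transmitted symbol is a linear function of a source word $X\in\mathbb F_q^F$, with coefficients determined by the history and the seeds.

**Lemma 1.** Fix $F$ and $r$, and suppose that a linear memoryless inner code is given for every large $q$. Suppose that the downloads of any $\ell$ nodes have rank at most $F-r$. Suppose also that, for each history, any $k$ simultaneously active nodes determine $X$ with probability tending to 1 as $q\to\infty$. Then for all $T$ and $\varepsilon$, and $q$ large enough, a key-recovering scheme with this inner code stores a file of $r$ symbols as required in Section III-A.

*Proof.* The source draws, as part of its seed, a uniformly random invertible matrix $G$. It sets $X=G\binom{S}{K}$, with $S\in\mathbb F_q^r$ and $K\in\mathbb F_q^{F-r}$ uniform. The linear functions of $X$ that give $S$ span a uniformly random $r$-dimensional subspace, independent of the subspace that Eve observes. The two meet nontrivially with probability at most

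$$\frac{q^{F-r}-1}{q-1}\cdot\frac{q^r-1}{q^F-1}\le\frac1{q-1}.$$

Otherwise her observation is independent of $S$. The leakage is therefore at most $r/(q-1)$ symbols. ∎

Take positive integers $\alpha_0\le d\beta_0$. Let each initial node store $\alpha_0$ random combinations of the symbols of $X$, let each message consist of $\beta_0$ random combinations of the sender's content, and let each replacement node store $\alpha_0$ random combinations of its download. By [2], every cut between the source and a data collector has capacity at least

$$F=\sum_{i=1}^k\min\{\alpha_0,(d-i+1)\beta_0\}.$$

Hence the collector recovers $X\in\mathbb F_q^F$ with probability tending to 1 [5]. Eve sees at most $\ell d\beta_0$ symbols.

Apply Lemma 1, with $(\alpha_0,\beta_0)$ proportional to rational approximations of $(\min\{\alpha,db\},b)$. This shows that the right side of (6) is a lower bound on $C_{\rm ml}(\alpha,\beta)$ for all parameters. For $\alpha=\infty$ it equals $\Delta^+\beta$, the lower bound in (3).

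### B. Systems Without Spare Nodes

For any number $n'>d$ of shares, [4, Theorems 1 and 2] gives a code for a file of $\sum_{i=\ell+1}^k(d-i+1)$ symbols in which any $k$ shares determine the file and any $\ell$ shares are independent of it. Share $i$ can be built from one symbol of each of any $d$ other shares. Each such symbol depends only on the sending share and on $i$, and is itself a function of share $i$.

Let $n=d+1$, take $n'=n+T$, and give share $i$ to $v_i$. A node helps in every repair during its life, so the $s$-th message of $v_i$ goes to $v_{\max\{i,n\}+s}$. The scheme therefore has the form (2), and it achieves (1). Together with (3), this proves the last statement of Theorem 1. The scheme is not memoryless, since it uses the message count as a common clock.

## V. Upper Bounds on Secrecy Capacity

Fix an achievable rate $R$. In this section all entropies are conditioned on $\Omega$ and measured in units of $m$ bits, and $o(1)$ refers to $\varepsilon\to0$ and $T\to\infty$.

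Fano's inequality gives $H(S|C_B)\le o(1)+\varepsilon H(S)$. If $B$ consists of replacement nodes then $H(C_B)\le kd\beta$, so $H(S)$ is bounded. Hence, for all $B$ and $E$,

$$H(S)\ge R,\qquad H(S|C_B)=o(1),\qquad I(S;D_E)=o(1). \tag{7}$$

### A. Proof of Theorem 1

The converse of [1] places Eve and the data collector in the same history. We place them in different ones. By (2), the $s$-th message $Y_{j,s}$ of an initial node $v_j$ is the same random variable in both, so Eve can use a message as though it had gone to a different recipient. Recombination of this kind is familiar from non-interactive secure computation [14]. The rest is a cut argument in the manner of [11].

For a vector $\lambda=(\lambda_2,\dots,\lambda_n)$, let $Y_\lambda=(Y_{j,s}:s\le\lambda_j)$.

*The collector's history.* Slots $1,\dots,k$ fail in order. The $t$-th replacement node contacts the $t-1$ earlier replacements and the initial nodes in a set $H_t\subseteq\{t+1,\dots,n\}$ of size $d-t+1$. Let $\lambda_j$ be the number of sets $H_t$ that contain $j$, so that $\sum_j\lambda_j=M$. The $k$ new contents are functions of $Y_\lambda$ and $\Omega$. Thus $H(S|Y_\lambda)=o(1)$.

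**Lemma 2.** The sets $H_t$ can be chosen so that $\sum_j\min\{\lambda_j,\ell\}\ge\min\{M,L\}$.

*Proof.* Form a network with left vertices $t=1,\dots,k$ and right vertices $j=2,\dots,n$. Join a source to $t$ with capacity $d-t+1$, join $t$ to each $j>t$ with capacity 1, and join $j$ to a sink with capacity $\ell$.

Consider cuts whose source side contains exactly the left vertices $A=\{t_1<\dots<t_s\}$. A right vertex $j$ contributes at best $\min\{\ell,|\{t\in A:t<j\}|\}$. The least capacity of such a cut is therefore

$$\sum_{t\notin A}(d-t+1)+\sum_{i\le\min\{s,\ell\}}(n-t_i).$$

If $s\le\ell$, this is $M+s(n-d-1)\ge M$. If $s>\ell$, then since $t_i\ge i$ it is

$$M+\ell(n-d-1)-\sum_{i=\ell+1}^s(d-t_i+1)\ \ge\ M+\ell(n-d-1)-\sum_{i=\ell+1}^k(d-i+1)=L.$$

So there is an integral flow of value at least $\min\{M,L\}$. Take for $H_t$ the vertices that receive flow from $t$, and enlarge this set within $\{t+1,\dots,n\}$ to size $d-t+1$. ∎

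*Eve's history.* Start from the vector with entries $\min\{\lambda_j,\ell\}$. Either lower some entries, or raise some to at most $\ell$, until their sum is $\ell d$. This is possible because $n-1\ge d$. The resulting vector $\mu$ satisfies

$$\sum_j\min\{\lambda_j,\mu_j\}\ge\min\{M,L,\ell d\}.$$

List each $j$ consecutively $\mu_j$ times and deal the list cyclically into $\ell$ sets. Each set gets $d$ distinct elements. Let slot 1 fail $\ell$ times with these helper sets, and let Eve observe the $\ell$ replacements. She sees $Y_\mu$, so $I(S;Y_\mu)=o(1)$.

Combining the two histories,

$$\begin{aligned}R&\le I(S;Y_\mu)+H(S|Y_\lambda)+H(Y_\lambda|Y_\mu)\\&\le\beta\sum_j(\lambda_j-\mu_j)^++o(1)\\&\le\big(M-\min\{M,L,\ell d\}\big)\beta+o(1).\end{aligned}$$

This is the upper bound in (3), and Theorem 1 is proved. ∎

### B. A Consequence of (H)

**Lemma 3.** Assume (H) and fix $T_0$. There is a history $h$ of length at most $T-T_0$ such that the contents $W$ of the $n$ nodes active after $h$ satisfy

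$$H(W|C_B)=o(1)$$

for every set $B$ of $k$ nodes active after any continuation of $h$ by at most $T_0$ failures.

*Proof.* For a key-recovering scheme, take $h$ empty. Then $W$ is a function of $(S,K,\Omega)$, and the proof of (7) gives $H(S,K|C_B)=o(1)$.

Now let $k=d$, and write $W_h$ for the contents after a history $h$. If $h'$ extends $h$, then $W_{h'}$ is a function of $(W_h,\Omega)$, so

$$H(W_h)-H(W_{h'})=H(W_h|W_{h'}).$$

Fix $\eta>0$. Let every slot fail once, after which $H(W_h)\le nd\beta$. As long as some continuation by at most $T_0+n$ failures lowers this entropy by more than $\eta$, append it to $h$. The process stops after at most $nd\beta/\eta$ steps, which fit within the lifetime if $T$ is large.

Given a continuation and a set $B$ as in the statement, let the other $n-d$ slots fail and be repaired from $B$. The resulting contents $W_{h'}$ are a function of $(C_B,\Omega)$. Hence $H(W_h|C_B)\le H(W_h|W_{h'})\le\eta$. ∎

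For this $W$, and any observation $D_E$ available to Eve, (7) gives

$$R\le I(S;D_E)+H(S|W)+H(W|D_E)=H(W|D_E)+o(1). \tag{8}$$

### C. Proof of Theorem 3

Eve can take $\ell$ messages from each of $d$ helpers, whereas a data collector depends on unequal numbers of messages from them. We compare the two by convexity.

Fix an integer $\nu\ge1$ and apply Lemma 3 with $T_0=d\nu+k+1$. Let $Y_{j,s}$ now denote the $s$-th message sent after $h$ by the node then in slot $j$, for $j\le d$. For nonnegative integer vectors $c$ and $x$, with $x\in\{0,\dots,k\}^d$, put

$$U_c(x)=H\big(W\mid Y_{j,s}:\ j\le d,\ c_j<s\le c_j+x_j\big).$$

If $n\ge d+2$, the message counts can be shifted independently. Let slot $d+1$ fail $d\nu$ times, using as helpers each time all but one of the slots $1,\dots,d,d+2$. Each slot $j\le d$ can be omitted any prescribed number of times below $\nu$, with slot $d+2$ omitted in the remaining repairs. So every vector of counts $c$ in the cube $\{d\nu-\nu+1,\dots,d\nu\}^d$ is reached by some continuation. Let $U$ be the average of $U_c$ over this cube. For a memoryless scheme we need no shift, and take $U=U_0$.

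We establish three properties of $U$.

**(a) $R\le U(\ell,\dots,\ell)+o(1)$.** After reaching $c$, let slot $d+1$ fail $\ell$ more times with helpers $1,\dots,d$. Apply (8) to these downloads, and average over $c$.

**(b) $U(x)\le\beta\,\delta(x)+o(1)$,** where

$$\delta(x)=\sum_{t=1}^k\big(a_t-n_t(x)\big)^+,\qquad a_t=d-t+1,\qquad n_t(x)=|\{j:x_j\ge t\}|.$$

To see this, order the helpers so that $x_1\le\dots\le x_d$. After reaching $c$, let slots $d+1,1,\dots,k-1$ fail in this order, each repaired from the other slots among $1,\dots,d+1$. The old node in slot $j$ sends $\lambda_j=\min\{j,k\}$ messages, and these determine the $k$ new contents. Lemma 3 gives $U_c(\lambda)=o(1)$, and hence

$$U_c(x)\le\beta\sum_j(\lambda_j-x_j)^++o(1).$$

For each $t$, one of the sets $\{j:\lambda_j\ge t\}$ and $\{j:x_j\ge t\}$ contains the other. The sum therefore equals $\delta(x)$.

**(c) The second difference of $U$ in each coordinate is at least $-\beta/\nu$.** Let $e_j$ be the $j$-th unit vector and put $\partial_c(x)=U_c(x)-U_c(x+e_j)$. Messages are functions of $(W,\Omega)$. So $\partial_c(x)$ is the entropy of $Y_{j,c_j+x_j+1}$ given the messages in the definition of $U_c(x)$, and it lies in $[0,\beta]$. Dropping $Y_{j,c_j+1}$ from the conditioning gives

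$$\partial_c(x+e_j)\le\partial_{c+e_j}(x).$$

The averages of $\partial_{c+e_j}(x)$ and $\partial_c(x)$ over the cube differ by at most $\beta/\nu$. For a memoryless scheme, $\partial_{e_j}(x)=\partial_0(x)$, because the seeds are independent and identically distributed. This proves (c).

By (c), the function $U(x)+\beta\|x\|^2/(2\nu)$ is convex in each coordinate. Let $Z_1,\dots,Z_d$ be independent random variables in $\{0,\dots,k\}$, each of mean $\ell$. Jensen's inequality, applied to one coordinate at a time, gives $U(\ell,\dots,\ell)\le\mathbb E\,U(Z)+\beta dk^2/(2\nu)$. Using (a) and (b), and finally letting $\nu\to\infty$, we obtain

$$R\le\beta\,\mathbb E\,\delta(Z). \tag{9}$$

To prove (5), take $\Pr(Z_j\ge t)=p_t$ for all $j$, where $1\ge p_1\ge\dots\ge p_k\ge0$ and $\sum_tp_t=\ell$. Then $n_t=n_t(Z)$ is binomial with mean $dp_t$. By Hoeffding's inequality [15], for $\theta\ge0$ both $\mathbb E(n_t-dp_t-\theta)^+$ and $\mathbb E(dp_t-\theta-n_t)^+$ are at most

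$$\int_\theta^\infty e^{-2s^2/d}\,ds\le\sqrt d\;e^{-2\theta^2/d}. \tag{10}$$

If $\Delta\ge0$, set $dp_t=(a_t-\theta)^+$, with $\theta\ge0$ chosen so that $\sum_t dp_t=\ell d$. Then $\theta\ge\Delta/k$, and

$$\mathbb E\,\delta(Z)=\Delta+\sum_t\mathbb E(n_t-a_t)^+.$$

Terms with $p_t=0$ vanish, and the others are bounded by (10).

If $\Delta<0$, set $dp_t=\min\{a_t+\theta,d\}$, again with sum $\ell d$. This is possible because $M<\ell d<kd$, and it forces $\theta\ge|\Delta|/k$. In $\sum_t\mathbb E(a_t-n_t)^+$, terms with $p_t=1$ vanish and the others are bounded by (10). In both cases (5) follows from (9).

Finally, let $k=d$ and $\ell=d-1$. Put $Z_d=d-1$. For $j<d$, let $Z_j=j$ with probability $1/(d-j)$, and $Z_j=d$ otherwise. Every mean is $d-1$. If some $Z_j$ equals $d$, then $Z$ dominates a permutation of $(1,\dots,d)$ and $\delta(Z)=0$. The remaining outcome has probability $1/(d-1)!$ and gives $\delta(Z)=1$. So (9) yields $R\le\beta/(d-1)!$. ∎

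### D. Proof of Theorem 4

Achievability was shown in Section IV-A. For the converse, apply Lemma 3 with $T_0=k$. Call the nodes in slots $k+1,\dots,n$ the *pool*. It has at least $kd$ members. For a subset $J$ of the pool, let $Y_J$ consist of the first message that each member of $J$ sends after $h$.

Let $g(t)$ be the average of $H(Y_J)$ over all $J$ of size $t$. The increments of $g$ are averages of conditional entropies of one message, so they lie in $[0,\beta]$ and do not increase [16]. With $b=g(\ell d)-g(\ell d-1)$, it follows that

$$g(t)-g(\ell d)\le(t-\ell d)\,b\qquad(0\le t\le kd). \tag{11}$$

Eve can observe $Y_J$ for any $J$ of size $\ell d$, by letting slot 1 fail $\ell$ times with disjoint helper sets. Since $H(W|Y_J)=H(W)-H(Y_J)$, averaging (8) gives

$$R\le H(W)-g(\ell d)+o(1). \tag{12}$$

Next fix $0\le a\le k$, and a set $J$ of size $M_a=\sum_{i=a+1}^k(d-i+1)$. Let slots $a+1,\dots,k$ fail in order. The replacement in slot $i$ contacts slots $1,\dots,i-1$ and $d-i+1$ members of $J$ not used before. The final contents of slots $1,\dots,k$ are determined by those of slots $1,\dots,a$ together with $Y_J$. By Lemma 3 and averaging,

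$$H(W)\le a\alpha+g(M_a)+o(1). \tag{13}$$

Combining (11)–(13) gives $R\le\min_a(a\alpha+M_ab)-\ell db+o(1)$. The minimum equals $\sum_{i=1}^k\min\{\alpha,(d-i+1)b\}$, and $0\le b\le\beta$. This proves (6). ∎

## VI. Secrecy Where Random Network Coding Fails

### A. Example

Return to $n=4$, $k=d=3$ and $\ell=2$. In the attack of [1], Eve collects $(2,2,2)$ messages from three helpers. Three successive replacements in different slots collect $(1,2,3)$. Both totals are six, so a secure memoryless code has to distinguish the two patterns.

Suppose for a moment that each helper knows a linear functional $X$ on the trilinear forms in three groups of three variables. Helper $j$ picks a random linear form in the $j$-th group and sends the values of $X$ on its multiples. Two linear forms in three variables have a nontrivial common zero. Thus all polynomials in the pattern $(2,2,2)$ vanish at one point, and they do not span the space. Three random forms in one group span all linear forms in that group with high probability, so the pattern $(1,2,3)$ determines $X$.

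This is not yet a code, because a real node holds only what it has received. We show that the same rule nevertheless works, for any number of repairs, once the degree is raised to a suitable constant. For this system, Theorems 2 and 3 give

$$153^{-4}\beta\le C_{\rm ml}(\beta)\le\beta/2.$$

With a fifth node and the same $k,d,\ell$, Theorem 1 gives $C_{\rm an}(\beta)=0$.

### B. Code Construction

Assume $M>L$. Let $z$ be as in (4), so that $z\ge\ell$, and put $N=2d^z$. Give each slot its own group of $\ell+1$ variables. Let $P$ be the space of polynomials over $\mathbb F_q$ that are homogeneous of degree $N-\ell$ in each group. Its dimension is

$$F=\binom N\ell^{n}.$$

The source word $X$ is a linear functional on $P$. Node $v$ stores the restriction of $X$ to a subspace $A_v\subseteq P$, which is determined by its record.

* *Helping.* To send a message $e$, a node $v$ in slot $j$ draws a uniformly random linear form $\xi_e$ in the $j$-th group. It sends the restriction of $X$ to the polynomials in $A_v$ that are divisible by $\xi_e$.
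* *Storing.* The subspace of a replacement node is the sum of the $d$ subspaces that it receives.
* *Initialization.* The source imagines a *virtual* node with $A_v=P$ in each slot. It simulates one failure and repair of every slot, with any fixed helper sets, and gives the resulting contents to $v_1,\dots,v_n$.

This inner code is linear and memoryless, and a message has at most $F$ symbols. We verify the hypotheses of Lemma 1 with $r=1$.

### C. Secrecy

A download, real or simulated, contains at most one message from each slot. So the data of $\ell$ nodes involve at most $\ell$ forms from each group $j$, and these forms have a common zero $p_j\ne0$ in $\mathbb F_q^{\ell+1}$. Every polynomial on which Eve learns $X$ vanishes at $(p_1,\dots,p_n)$. Some member of $P$ does not vanish there, so her observation has rank at most $F-1$.

### D. Reconstruction

Fix a history. Regard the nodes, including the virtual ones, as the vertices of an acyclic graph whose edges are the real and simulated messages. A set $Q$ of edges is *light* if it contains at most $\ell$ edges sent from each slot. It *isolates* a node $v$ if every path from a virtual node to $v$ meets $Q$. Virtual nodes are never isolated. An edge from a non-isolated node to an isolated one must lie in $Q$.

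**Lemma 4.** The nodes isolated by a light set $Q$ lie in at most $k-1$ slots, and there are at most $z$ of them.

*Proof.* Suppose that they lie in $k$ or more slots. Take the earliest isolated node of each such slot and order these nodes by birth. Relabel the slots so that the $t$-th of them lies in slot $t$.

For $t\le k$, this node has at least $d-t+1$ helpers in slots above $t$. Those helpers were born earlier, so they are not isolated, and their edges to it lie in $Q$. This gives at least $M$ edges of $Q$. Slot $j$ sends at most $\min\{j-1,\ell\}$ of them. Hence

$$M\le\sum_{j=1}^n\min\{j-1,\ell\}=L,$$

a contradiction.

We can therefore choose $n-k+1$ slots that contain no isolated node. An isolated node has at least $d-k+2$ helpers in these slots, and the corresponding edges lie in $Q$. These slots send at most $\ell(n-k+1)$ edges of $Q$, which gives the bound $z$. ∎

Let $\mathcal E(v)$ be the set of edges that enter a node from which $v$ is reachable in at most $z-1$ steps, including $v$ itself. For every light $Q$,

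$$Q\text{ isolates }v\iff Q\cap\mathcal E(v)\text{ isolates }v. \tag{14}$$

Indeed, if $Q$ isolates $v$, then on any path from a virtual node to $v$, the last non-isolated node is followed by at most $z$ nodes. The edge of the path that leaves it lies in $Q\cap\mathcal E(v)$. The other direction is immediate. It is (14) that makes the degree independent of the lifetime.

Say that linear forms in one group are in *general position* if any $\ell+1$ or fewer of them are linearly independent. With probability tending to 1 as $q\to\infty$, the forms drawn in each slot during the history are in general position. Assume this, and assume $q>\binom N\ell$.

A *window* is a choice, for each $j$, of a set $\Lambda_j$ of $N$ forms in general position in the $j$-th group. Any set of edges with at most $N$ from each slot has its forms inside some window. To see this, add forms one at a time: each must avoid at most $\binom N\ell<q$ proper subspaces, which is possible.

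Given a window, let $\sigma=(\sigma_1,\dots,\sigma_n)$ range over the choices of an $\ell$-subset $\sigma_j\subset\Lambda_j$ for every $j$, and put

$$f_\sigma=\prod_{j=1}^n\ \prod_{\xi\in\Lambda_j\setminus\sigma_j}\xi\ \in P.$$

The next lemma is a product version of the Lagrange basis of Chung and Yao [17].

**Lemma 5.** The $f_\sigma$ form a basis of $P$. For $\xi\in\Lambda_j$, the multiples of $\xi$ in $P$ are spanned by the $f_\sigma$ with $\xi\notin\sigma_j$.

*Proof.* Let $p_\sigma$ be a point whose $j$-th group is a nonzero common zero of $\sigma_j$. By general position, no other form of $\Lambda_j$ vanishes there. Hence $f_\sigma(p_{\sigma'})\ne0$ exactly when $\sigma=\sigma'$. The $f_\sigma$ are thus independent, and there are $F$ of them. Those with $\xi\notin\sigma_j$ are multiples of $\xi$. Their number is $\binom{N-1}{\ell}\binom N\ell^{n-1}$, which is the dimension of the space of such multiples. ∎

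In this basis the code resembles replicated secret sharing [18]: the coordinate $X(f_\sigma)$ is withheld from the messages whose forms lie in $\sigma$. The window changes as the system evolves, so we need an invariant that does not refer to it.

For a set $Q$ of edges, let $P_Q$ be the span of the polynomials in $P$ that are divisible by $\xi_e$ for some $e\in Q$. Define

$$J_v=\bigcap\big\{P_Q:\ Q\subseteq\mathcal E(v)\text{ is light and isolates }v\big\},$$

where an empty intersection is $P$.

Suppose that a window has been built on a set of edges containing $\mathcal E(v)$. Let $Q_\sigma$ consist of those edges of the set whose forms lie in $\sigma$. It is light. For $Q\subseteq\mathcal E(v)$, Lemma 5 shows that $P_Q$ is spanned by the $f_\sigma$ with $Q\not\subseteq Q_\sigma$. Intersecting these coordinate subspaces and using (14), we get

$$J_v=\operatorname{span}\{f_\sigma:\ Q_\sigma\text{ does not isolate }v\}. \tag{15}$$

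**Lemma 6.** Every node satisfies $A_v\supseteq J_v$.

*Proof.* We use induction on the order of birth. The claim is clear for virtual nodes. Let $v$ have helpers $w_1,\dots,w_d$. Every edge of $\mathcal E(v)\cup\bigcup_i\mathcal E(w_i)$ enters a node within $z$ steps of $v$. There are at most $1+d+\dots+d^z\le N$ such nodes, and each receives at most one edge from each slot. So we can build a window on this set of edges.

Suppose that $Q_\sigma$ does not isolate $v$. Some path from a virtual node to $v$ then avoids $Q_\sigma$. Let its last edge $e$ come from $w_i$. Since $Q_\sigma$ does not isolate $w_i$, (15) and the induction hypothesis give $f_\sigma\in A_{w_i}$. Since $e\notin Q_\sigma$, the form $\xi_e$ divides $f_\sigma$. Thus $f_\sigma$ lies in the subspace sent along $e$, and so in $A_v$. By (15), $J_v\subseteq A_v$. ∎

Now let $B$ be a set of $k$ simultaneously active nodes. The set $\bigcup_{v\in B}\mathcal E(v)$ has at most $k(1+d+\dots+d^{z-1})\le N$ edges from each slot, so we can build a window on it. By Lemma 4, no $Q_\sigma$ isolates all of $B$. By (15) and Lemma 6, every $f_\sigma$ therefore lies in $A_v$ for some $v\in B$. Hence $\sum_{v\in B}A_v=P$, and the data collector recovers $X$.

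Lemma 1 now stores one symbol with messages of $F$ symbols, where $F$ depends on neither $T$ nor $\varepsilon$. This proves (4). If $M>\ell d$, the capacity is positive by the lower bound in (3). If $M\le\min\{\ell d,L\}$, it is zero by the upper bound. Theorem 2 follows. ∎

## VII. Conclusion

We asked how much secrecy is lost when helpers do not know whom they are helping. In the bandwidth-limited regime with $n\ge d+(\ell+1)/2$, the loss of random network coding observed in [1] is shared by every anonymous scheme. With fewer nodes a polynomial code can do better, and this settles exactly when the bandwidth-limited capacity is positive.

We have not determined the exact value of $C_{\rm an}(\beta)$ for $d+1<n<d+(\ell+1)/2$, or that of $C_{\rm ml}(\beta)$ for $n<d+(\ell+1)/2$, except where these are zero. The rate (4) is far below our upper bounds, even in the four-node example. It is also open whether Theorems 3 and 4 hold for $k<d$ when data collectors need not recover the key.

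## References

[1] S. Pawar, S. El Rouayheb and K. Ramchandran, "On secure distributed data storage under repair dynamics," *Proc. IEEE ISIT*, 2010; arXiv:1003.0488.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] S. Pawar, S. El Rouayheb and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," arXiv:1009.2556.

[4] N. B. Shah, K. V. Rashmi and P. V. Kumar, "Information-theoretically secure regenerating codes for distributed storage," arXiv:1107.5279.

[5] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[6] A. S. Rawat, O. O. Koyluoglu, N. Silberstein and S. Vishwanath, "Optimal locally repairable and secure codes for distributed storage systems," arXiv:1210.6954.

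[7] S. Goparaju, S. El Rouayheb, R. Calderbank and H. V. Poor, "Data secrecy in distributed storage systems under exact repair," arXiv:1304.3156.

[8] R. Tandon, S. Amuru, T. C. Clancy and R. M. Buehrer, "Towards optimal secure distributed storage systems with exact repair," arXiv:1310.0054.

[9] F. Ye, S. Liu, K. W. Shum and R. W. Yeung, "On secure exact-repair regenerating codes with a single Pareto optimal point," arXiv:1805.02989.

[10] A. Elmahdy, M. Kleckler and S. Mohajer, "Secure determinant codes for distributed storage systems," arXiv:2201.00313.

[11] N. Cai and R. W. Yeung, "Secure network coding," *Proc. IEEE ISIT*, 2002.

[12] D. Silva and F. Kschischang, "Security for wiretap networks via rank-metric codes," *Proc. IEEE ISIT*, 2008.

[13] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs Tech. J.*, vol. 63, no. 10, 1984.

[14] S. Halevi, Y. Lindell and B. Pinkas, "Secure computation on the web: Computing without simultaneous interaction," *Proc. CRYPTO*, 2011.

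[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[17] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, 1977.

[18] M. Ito, A. Saito and T. Nishizeki, "Secret sharing scheme realizing general access structure," *Proc. IEEE Globecom*, 1987.
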